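# Convergence of Belief Propagation on Gaussian Models Under Arbitrary Pairwise Factorization and Non-Gaussian Initial Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

The known necessary and sufficient conditions for belief propagation (BP) on a Gaussian model assume quadratic factors and Gaussian initial messages. In that setting, Li and Wu (2019a) give a synchronous convergence condition with two parts: a set $\mathcal Q$ is non-empty, and a matrix $\mathbf A$ satisfies $\rho(\mathbf A)<1$. This paper removes both assumptions and keeps only the growth restriction that their initialization imposes. We prove that synchronous BP converges from every such initialization if and only if $\mathcal Q\neq\emptyset$, $\rho(\mathbf A)<1$ and $\rho(|\mathbf A|)\le 1$. The third condition is new, and its boundary is included. When it alone fails, initial messages that are mixtures of two Gaussians can make the belief variances grow exponentially, at a rate that we determine exactly. For log-concave initial messages, and an explicit neighborhood of them, the first two conditions suffice. The known sufficient condition for totally asynchronous scheduling is extended to all the initializations considered.

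**Keywords:** belief propagation, convergence analysis, Gaussian Markov random field, pairwise factorization, non-Gaussian messages

## 1. Introduction

Belief propagation (BP) estimates marginal distributions by passing functions along the edges of a graph. If the factors are exponentials of quadratics and the initial messages are Gaussian, each message is described by two numbers. The resulting algorithm, Gaussian BP, returns the exact means whenever it converges (Weiss and Freeman, 2000).

Its convergence has been studied in detail. Walk-summability (Malioutov et al., 2006) is the classical sufficient condition. Su and Wu (2014, 2015) went beyond it by treating variances and means separately. Li and Wu (2019a, Theorems 1 and 2) carried their conditions over to every quadratic pairwise factorization. There are also extensions to high-order factors (Li and Wu, 2019b) and vector variables (Kamper et al., 2020), and Watanabe (2026) has analyzed the fixed points of the variance equations. All of this work concerns Gaussian messages.

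A Gaussian model does not force the messages to be Gaussian. They leave that family if the factorization is not quadratic, or if they are initialized as mixtures, the representation used in nonparametric BP (Sudderth et al., 2010). BP is then a nonlinear iteration on a space of functions, and much less is known. Contraction arguments based on the dynamic range of the factors (Ihler et al., 2005) do not apply, since that range is infinite. Moallemi and Van Roy (2010) allow non-quadratic messages for the min-sum algorithm, under scaled diagonal dominance. Yates et al. (2026) study how beliefs become Gaussian with increasing distance from the priors in sparse graphs. We know of no exact convergence condition for non-Gaussian messages on a general Gaussian model.

This paper gives one (Theorem 3). It differs from the Gaussian condition by one further inequality, whose failure allows the beliefs to escape to infinity (Theorem 4). That inequality is unnecessary for nearly log-concave messages, which can therefore converge outside the walk-summable class (Theorem 5). Theorem 6 treats asynchronous scheduling. Restricted to quadratic factors and Gaussian messages, Theorems 5 and 6 give back the convergence guarantees of Li and Wu (2019a).

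Several tools are borrowed. The divergence in Theorem 4 is a form of the phase transition in the hierarchical ferromagnet of Dyson (1969). Our proof follows his idea of bounding the loss of alignment one level at a time, and his model also suggests that order should disappear in the borderline case. Theorem 5 uses a variance inequality of Brascamp and Lieb (1976). Lemma 7 rests on the computation behind the weighted Ihara–Bass formula (Watanabe and Fukumizu, 2009).

*Notations:* Inequalities between vectors are entrywise. The matrix $|\mathbf A|$ contains the absolute values of the entries of $\mathbf A$, and $\rho(\cdot)$ is the spectral radius. We write $\mathcal N(x;m,V)$ for the Gaussian density with mean $m$ and variance $V$, and $Z$ for a standard normal variable. The letters $K$ and $\kappa$, with or without subscripts, denote positive constants that do not depend on the iteration.

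## 2. Gaussian Model and Belief Propagation

Section 2.1 describes all pairwise factorizations of a Gaussian density. Section 2.2 sets up BP for them.

### 2.1. Gaussian Model and Its Arbitrary Pairwise Factorizations

Let $p(\mathbf x)\propto\exp\{-\frac12\mathbf x^T\mathbf J\mathbf x+\mathbf h^T\mathbf x\}$ on $\mathbb R^n$, with $\mathbf J\succ\mathbf 0$ and mean $\boldsymbol\mu=\mathbf J^{-1}\mathbf h$. Distinct nodes $i,j$ are adjacent if $J_{ij}\ne0$, and $\mathcal B_i$ is the set of neighbors of $i$. Components can be treated separately, so we take the graph to be connected, with $n\ge2$. For a directed edge $e=(j\to i)$, we write $f\prec e$ if $f=(k\to j)$ with $k\ne i$.

A *pairwise factorization* consists of positive measurable functions such that, at every point,
$$p(\mathbf x)\propto\prod_i\psi_i(x_i)\prod_{\text{edges }\{i,j\}}\psi_{ij}(x_i,x_j).$$

**Lemma 1** *The pairwise factorizations are exactly those of the form*
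$$\psi_{ij}=e^{-J_{ij}x_ix_j}\,r_{j\to i}(x_i)\,r_{i\to j}(x_j),\qquad \psi_i\propto\frac{e^{-J_{ii}x_i^2/2+h_ix_i}}{\prod_{j\in\mathcal B_i}r_{j\to i}(x_i)},\tag{1}$$
*where the $r_{j\to i}$ are arbitrary positive measurable functions.*

**Proof** See Appendix A. ∎

The family $\mathbb F_5$ of Li and Wu (2019a) is the case $r_{j\to i}(x)=\exp\{-\frac12\gamma_{ij}x^2+\kappa_{ij}x\}$.

### 2.2. Belief Propagation With Non-Gaussian Messages

Synchronous BP computes messages and beliefs by
$$m^{(l+1)}_{j\to i}(x_i)\propto\int\psi_{ij}\psi_j\prod_{k\in\mathcal B_j\setminus i}m^{(l)}_{k\to j}(x_j)\,dx_j,\qquad b_i^{(l)}\propto\psi_i\prod_{k\in\mathcal B_i}m^{(l)}_{k\to i}.$$
Under a totally asynchronous schedule (Bertsekas and Tsitsiklis, 1989), every message is updated infinitely often. An update reads each input as it stood at some earlier iteration, and these reading times tend to infinity.

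By (1), the *reduced messages* $\tilde m_e=m_e/r_e$ satisfy
$$\tilde m^{(l+1)}_{j\to i}(x_i)\propto\int e^{-J_{ij}x_ix_j-J_{jj}x_j^2/2+h_jx_j}\prod_{k\in\mathcal B_j\setminus i}\tilde m^{(l)}_{k\to j}(x_j)\,dx_j,\tag{2}$$
and $b_i^{(l)}(x)\propto e^{-J_{ii}x^2/2+h_ix}\prod_k\tilde m^{(l)}_{k\to i}(x)$. The factorization and the initialization thus enter only through $\tilde m^{(0)}$.

We call an initialization **tempered** if the functions $\tilde m_e^{(0)}$ are measurable, no product $\prod_{k\in\mathcal B_i}\tilde m^{(0)}_{k\to i}$ vanishes almost everywhere, and for some $K$,
$$0\le\tilde m^{(0)}_e(x)\le Ke^{K|x|}.\tag{3}$$
No smoothness or unimodality is required. For a factorization in $\mathbb F_5$ and Gaussian messages with precisions $\boldsymbol\alpha^{(0)}$, condition (3) is exactly the hypothesis $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$ of Li and Wu (2019a).

We say that BP **converges** if all updates are finite, the beliefs are eventually normalizable, and each belief converges weakly to a probability distribution.

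## 3. Convergence Analysis Under Arbitrary Pairwise Factorization

For $e=(j\to i)$, put $P_e(\mathbf q)=J_{jj}+\sum_{f\prec e}q_f$ and $F_e(\mathbf q)=-J_{ij}^2/P_e(\mathbf q)$. The map $F$ updates the precisions of Gaussian reduced messages. Define
$$\mathcal Q=\Big\{\mathbf q:\ P_e(\mathbf q)>0\text{ and }q_e\le F_e(\mathbf q)\ \ \forall e,\quad J_{ii}+\sum_{k\in\mathcal B_i}q_{k\to i}>0\ \ \forall i\Big\}.$$
This is the set used by Li and Wu (2019a), in the form given in their Appendix C.

If $\mathcal Q\ne\emptyset$, it has a greatest element $\mathbf q^*<\mathbf 0$. This element is a fixed point of $F$, and $F^l(\mathbf q)\to\mathbf q^*$ for every $\mathbf q\ge\mathbf q^*$. These facts go back to Su and Wu (2014), and Appendix A recalls the proof. Set
$$P_e=P_e(\mathbf q^*),\qquad \nu_i=J_{ii}+\sum_kq^*_{k\to i},\qquad c_e=\frac{-J_{ij}}{\sqrt{P_{j\to i}P_{i\to j}}}.$$
The matrices $\mathbf A$ and $\mathbf C$ have entries $A_{ef}=-J_{ij}/P_e$ and $C_{ef}=c_e$ when $f\prec e$, and zero otherwise. Thus $\mathbf A$ is the limiting matrix of the linear recursion in Gaussian BP.

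We say that BP **converges strongly** if, for all $i$ and all $k\ge0$,
$$\int|x|^k\,\big|b_i^{(l)}(x)-\mathcal N(x;\mu_i,1/\nu_i)\big|\,dx\to0 .$$
This includes convergence in total variation and convergence of all moments.

The analysis starts by dividing out the Gaussian fixed point. Define $\varphi_e^{(l)}$ by
$$\tilde m^{(l)}_{j\to i}(x)=\exp\Big\{-\tfrac12q^*_{j\to i}(x-\mu_i)^2-J_{ij}\mu_jx\Big\}\ \varphi^{(l)}_{j\to i}\big(\sqrt{\nu_i}\,(x-\mu_i)\big).\tag{4}$$

**Lemma 2** *Let $\mathcal Q\neq\emptyset$. Then $0<|c_e|<1$, $\rho(\mathbf C)=\rho(\mathbf A)$ and $\rho(|\mathbf C|)=\rho(|\mathbf A|)$. With $s_e=\sqrt{1-c_e^2}$, the BP update is*
$$\varphi_e^{(l+1)}(z)\propto\mathbb E\prod_{f\prec e}\varphi^{(l)}_f(c_ez+s_eZ),\tag{5}$$
*and the belief of $z=\sqrt{\nu_i}(x_i-\mu_i)$ is proportional to $e^{-z^2/2}\prod_k\varphi^{(l)}_{k\to i}(z)$. For a tempered initialization and any schedule, each $\varphi_e^{(l)}$ is bounded, and it is smooth and positive once it has been updated.*

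**Proof** See Appendix A. ∎

The following theorems hold for any fixed pairwise factorization.

**Theorem 3** ***(Exact convergence condition under synchronous scheduling)*** *The following are equivalent for synchronous BP.*

1. *BP converges whenever every reduced initial message is a mixture of at most two Gaussian densities.*
2. *BP converges for every tempered initialization.*
3. *$\mathcal Q\ne\emptyset$, $\ \rho(\mathbf A)<1$, and $\ \rho(|\mathbf A|)\le1$.*

*When they hold, the convergence is strong for every tempered initialization.*

**Proof** See Appendix C. ∎

The matrix $|\mathbf A|$ appears here even though the schedule is synchronous. The reason is that (5) does not see the signs of the $c_e$ when the messages are even functions. The cancellations that make $\rho(\mathbf A)$ small are then lost. The next theorem describes the outcome.

**Theorem 4** ***(Two-component mixtures)*** *Let $\mathcal Q\ne\emptyset$, fix $V>0$, and run synchronous BP from the Gaussian mixtures*
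$$\tilde m^{(0)}_{j\to i}(x)\propto e^{-J_{ij}\mu_jx}\big[\mathcal N(x;\mu_i-\Delta,V)+\mathcal N(x;\mu_i+\Delta,V)\big],\qquad\Delta>0.\tag{6}$$
*Every belief $b_i^{(l)}$ is symmetric about $\mu_i$.*

*(a) If $\rho(|\mathbf A|)>1$ and $\Delta$ is large enough, then at every node the belief of each bounded interval tends to zero, and*
$$\lim_{l\to\infty}\big(\operatorname{Var}b_i^{(l)}\big)^{1/l}=\rho(|\mathbf A|)^2 .$$

*(b) If $\rho(|\mathbf A|)=1$, there is $\kappa>0$, independent of $\Delta$, such that $\operatorname{Var}b_i^{(l)}\ge\kappa\Delta^2$ for all $i$ and all $l\le2^{-n}e^{\kappa\Delta^2}$.*

**Proof** See Appendix D. ∎

Part (b) shows that convergence on the boundary can be extremely slow. Our proof for that case uses a martingale in place of a contraction.

The mixtures (6) are far from log-concave when $\Delta$ is large, and some such departure is needed. Let $R_{ij}=-J_{ij}/\sqrt{J_{ii}J_{jj}}$ for $i\ne j$, and $R_{ii}=0$. Call a tempered initialization **nearly log-concave** if there are log-concave functions $\chi_{j\to i}$ with
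$$\chi_{j\to i}\le\tilde m^{(0)}_{j\to i}\le(1+R_{ij}^2)\,\chi_{j\to i}.$$

**Theorem 5** ***(Nearly log-concave messages)*** *If $\mathcal Q\ne\emptyset$ and $\rho(\mathbf A)<1$, then synchronous BP converges strongly for every nearly log-concave initialization.*

**Proof** See Appendix E. ∎

The asynchronous condition of Li and Wu (2019a) needs no restriction on the shape of the messages.

**Theorem 6** ***(Totally asynchronous scheduling)*** *If $\mathcal Q\ne\emptyset$ and $\rho(|\mathbf A|)<1$, then BP converges strongly for every tempered initialization and every totally asynchronous schedule.*

**Proof** See Appendix F. ∎

## 4. Walk-Summability and the Choice of Factorization

The model is walk-summable if $\rho(|\mathbf R|)<1$. The next lemma shows that the new inequality in Theorem 3 can be checked directly on $\mathbf J$.

**Lemma 7** *If $\rho(|\mathbf R|)<1$, then $\mathcal Q\ne\emptyset$. Whenever $\mathcal Q\neq\emptyset$, the matrix $\mathbf I-\mathbf C$ is invertible, and the numbers $\rho(|\mathbf A|)-1$ and $\rho(|\mathbf R|)-1$ are both negative, both zero or both positive.*

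**Proof** See Appendix G. ∎

Theorem 6 therefore covers all walk-summable models. By Li and Wu (2019a, Appendix K), these include the connected pairwise linear Gaussian models with at least one informative prior.

Li and Wu (2019a, Corollary 6) found that, for their initializations, convergence is the same for all quadratic factorizations. We can now say how far this invariance extends.

**Corollary 8** ***(Extent of the invariance under factorization)*** *Run synchronous BP from constant messages.*

*(a) BP converges under every factorization (1) for which the functions $1/r_e$ grow at most exponentially if and only if $\mathcal Q\ne\emptyset$, $\rho(\mathbf A)<1$ and $\rho(|\mathbf R|)\le1$.*

*(b) If $\mathcal Q\neq\emptyset$ and $\rho(\mathbf A)<1<\rho(|\mathbf R|)$, then BP converges whenever all $r_e$ are log-convex, but fails to converge under some factorization with smooth positive factors.*

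**Proof** Here $\tilde m_e^{(0)}=1/r_e$, and by Lemma 1 every positive reduced initialization arises in this way. Apply Theorems 3–5 and Lemma 7. ∎

## 5. Examples

Let $\mathbf J=\mathbf I-\beta\mathbf S$ with $\beta>0$, where
$$\mathbf S=\begin{bmatrix}0&-1&1&1\\-1&0&1&1\\1&1&0&1\\1&1&1&0\end{bmatrix}$$
has eigenvalues $\pm1$ and $\pm\sqrt5$. Started from $\mathbf q=\mathbf 0$, the precision recursion is $P\mapsto1-2\beta^2/P$. Hence $\mathcal Q\ne\emptyset$ exactly when $\beta\le1/\sqrt8$, and then
$$|c_e|=c=\frac{2\beta}{1+\sqrt{1-8\beta^2}}.$$
By the Ihara–Bass formula, the eigenvalues of $\mathbf A/c$ are $\pm1$ and the roots of $\zeta^2-\lambda\zeta+2=0$, where $\lambda$ is an eigenvalue of $\mathbf S$. Thus $\rho(\mathbf A)=\sqrt2\,c$ and $\rho(|\mathbf A|)=2c$. Synchronous BP behaves as follows.

| Coupling | Nearly log-concave initializations | Tempered initializations |
|---|---|---|
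| $0<\beta<1/3$ | all converge | all converge |
| $\beta=1/3$ | all converge | all converge, with the delay in Theorem 4(b) |
| $1/3<\beta<1/\sqrt8$ | all converge | variances can grow at rate $4c^2$ |

The condition $\rho(\mathbf A)<1$ in Theorem 3 is not redundant. If all off-diagonal entries of $\mathbf S$ are replaced by $-1$ and $\beta=1/3$, then $\mathbf J\succ\mathbf 0$, $\mathcal Q\neq\emptyset$ and $\rho(\mathbf A)=\rho(|\mathbf A|)=1$.

The case $\rho(\mathbf A)=1$ needs care even for Gaussian messages. Take the original $\mathbf S$ with $\beta=1/\sqrt8$ and zero initial precisions. Then $P^{(l)}=(l+2)/(2l+2)$, and the linear coefficients of $\log\varphi^{(l)}$ are $\mathbf t^{(l)}=\mathbf C^l\mathbf t^{(0)}/(l+1)$. The sums of $\mathbf C^l\mathbf t^{(0)}$ over incoming edges obey $\mathbf y^{(l+1)}=c\mathbf S\mathbf y^{(l)}-\mathbf y^{(l-1)}$, so they are bounded because $\rho(c\mathbf S)<2$. The means therefore converge although $\rho(\mathbf A)=1$. For this reason, Appendix C proves necessity directly and does not quote it from the Gaussian theory.

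## 6. Conclusions

We determined exactly when synchronous BP on a Gaussian model converges for all pairwise factorizations and tempered initial messages. The Gaussian condition must be supplemented by $\rho(|\mathbf R|)\le1$. It suffices on its own for nearly log-concave messages, and the known asynchronous condition suffices for all tempered messages. In the range $\rho(\mathbf A)<1<\rho(|\mathbf A|)$, convergent and divergent initializations coexist. We have not described the boundary between them.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The factors (1) clearly multiply to a multiple of $p$. Conversely, take logarithms in a factorization and set all variables other than $x_i,x_j$ to zero. Taking a mixed difference gives
$$\log\psi_{ij}(x,y)-\log\psi_{ij}(x,0)-\log\psi_{ij}(0,y)+\log\psi_{ij}(0,0)=-J_{ij}xy .$$
So $\psi_{ij}$ has the stated form. Varying one coordinate at a time then determines each $\psi_i$ up to a constant.

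**The fixed point.** The map $F$ is monotone on the upward closed set where all $P_e(\mathbf q)>0$. Call $\mathbf q$ in this set a *subsolution* if $\mathbf q\le F(\mathbf q)$. Subsolutions are negative.

Suppose that $\mathcal Q\ne\emptyset$ and $\bar{\mathbf q}\ge\mathbf 0$. Since $F(\bar{\mathbf q})<\mathbf 0\le\bar{\mathbf q}$, the sequence $F^l(\bar{\mathbf q})$ decreases and stays above every subsolution. Its limit is a fixed point, belongs to $\mathcal Q$, and dominates every subsolution. It is therefore the greatest element $\mathbf q^*$, whatever $\bar{\mathbf q}$ is. The iterates of any $\mathbf q\ge\mathbf q^*$ lie between $\mathbf q^*$ and those of $\max(\mathbf q,\mathbf 0)$, so they also converge to $\mathbf q^*$.

**Lemma 2.** For $e=(j\to i)$, we have $\nu_i=P_{i\to j}-J_{ij}^2/P_e=P_{i\to j}(1-c_e^2)$, and likewise for $\nu_j$. Hence $0<|c_e|<1$ and
$$s_e^2=\frac{\nu_j}{P_e},\qquad c_e=-\frac{J_{ij}}{P_e}\sqrt{\frac{\nu_j}{\nu_i}}.\tag{7}$$
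So $\mathbf C$ and $\mathbf A$ are conjugate by a positive diagonal matrix.

Put $\boldsymbol\xi=\mathbf x-\boldsymbol\mu$, insert (4) in (2), and use $\mathbf h=\mathbf J\boldsymbol\mu$. Apart from the factors $\varphi_f$ and a constant, the exponent of the integrand is
$$-\tfrac12P_e\big(\xi_j+J_{ij}\xi_i/P_e\big)^2-\tfrac12q_e^*\xi_i^2-J_{ij}\mu_jx_i .$$
With (7), this gives (5). The same substitution gives the beliefs.

Since $q^*_e<0$, condition (3) makes $\varphi_e^{(0)}$ bounded. The Gaussian convolution of a bounded nonnegative function that does not vanish almost everywhere is bounded, smooth and positive. This proves the last assertion. ∎

## Appendix B. Estimates Used in the Proofs

### B.1. One Update

Let $|c|<1$ and $s=\sqrt{1-c^2}$. Let $\Phi\ge0$ be bounded and not almost everywhere zero. Define
$$T\Phi(z)=\mathbb E\,\Phi(cz+sZ),\qquad G=\log T\Phi-\log T\Phi(0).$$
Let $Y$ have density $\pi_z(y)\propto\Phi(y)e^{-(y-cz)^2/(2s^2)}$. Differentiating the kernel twice gives
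$$G''(z)=\frac{c^2}{s^4}\big(\operatorname{Var}_{\pi_z}Y-s^2\big).\tag{8}$$
If $\Phi(y)=e^{-ay^2/2}\Psi(y)$ with $a\ge0$, completing the square gives
$$T\Phi(z)\propto e^{-a'z^2/2}\,\mathbb E\,\Psi(\lambda z+\sqrt v\,Z),\qquad (a',\lambda,v)=\frac{(c^2a,\ c,\ s^2)}{1+s^2a}.\tag{9}$$

For a smooth function $g$ that is bounded above and has $g(0)=0$, define
$$a(g)=\sup_y\max\{0,-g''(y)\},\qquad L(g)=\sup_{y\ne0}\frac{g(y)}{|y|}.$$
Both quantities are subadditive in $g$, and $|g'(0)|\le L(g)<\infty$.

**Lemma 9** *We always have $a(G)\le c^2/s^2$. If $\Phi=e^g$ and $a(g)\le a<\infty$, then $a(G)\le c^2a/(1+s^2a)$.*

**Proof** The first bound follows from (8). For the second, the function $\Psi$ in (9) is log-convex. By Hölder's inequality, so is $z\mapsto\mathbb E\Psi(\lambda z+\sqrt vZ)$. ∎

The next lemma shows that $L$ behaves almost like a Lipschitz constant once $a(g)$ is small.

**Lemma 10** *Let $\Phi=e^g$, with $L(g)\le L$, $a(g)\le\varepsilon$ and $0<\varepsilon\le1/16$. Then*
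$$-L|y|-\tfrac12\varepsilon y^2\le g(y)\le L|y|,\qquad |g'(y)|\le L+2\sqrt\varepsilon\,(L+|y|),\tag{10}$$
$$G'(z)=c\,\mathbb E_{\pi_z}g'(Y),\qquad(\mathbb E_{\pi_z}Y^2)^{1/2}\le(|c|+4\sqrt\varepsilon)|z|+4L+2,\tag{11}$$
$$L(G)\le|c|L+9\varepsilon^{1/4}(1+L).\tag{12}$$

**Proof** The bounds on $g$ follow from the definition of $L(g)$ and from $g(y)\ge g'(0)y-\varepsilon y^2/2$. For $t>0$, move a distance $t$ from $y$ in the direction of $g'(y)$. This gives
$$L(|y|+t)\ge g(y\pm t)\ge-L|y|-\tfrac12\varepsilon y^2+|g'(y)|\,t-\tfrac12\varepsilon t^2 .$$
Optimizing over $t$ yields $|g'(y)|\le L+(4\varepsilon L|y|+\varepsilon^2y^2)^{1/2}$, which implies (10).

Since $e^g$ is bounded and $g'$ grows at most linearly, we may differentiate under the expectation and integrate by parts. Differentiation gives the formula for $G'$. For $W=(Y-cz)/s$, integration by parts gives
$$\mathbb EW^2=1+s\,\mathbb E[Wg'(Y)].$$
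By (10), $|g'(Y)|\le2L+2\sqrt\varepsilon|z|+\frac12|W|$. So $m=(\mathbb EW^2)^{1/2}$ satisfies $m^2\le2+m(4L+4\sqrt\varepsilon|z|)$. Hence $m\le2+4L+4\sqrt\varepsilon|z|$, which proves (11).

Put $z_0=\varepsilon^{-1/4}(1+L)$. For $|z|\le z_0$, (10) and (11) give
$$|G'(z)|\le|c|L+2\sqrt\varepsilon\,(5L+2+2|z|)\le|c|L+9\varepsilon^{1/4}(1+L).$$
The same bound holds for $G(z)/|z|$ in this range.

For $|z|>z_0$, use $T\Phi(z)\le2e^{L|cz|+L^2/2}$, together with $T\Phi(0)\ge e^{-\varepsilon/2}$ from Jensen's inequality. These give $G(z)\le|c|L|z|+(1+L)^2$. Dividing by $|z|>z_0$ completes the proof of (12). ∎

### B.2. Consequences for BP

Assume that $\mathcal Q\ne\emptyset$ and that the initialization is tempered. For messages that have been updated, write
$$g_e^{(l)}=\log\frac{\varphi_e^{(l)}}{\varphi_e^{(l)}(0)},\qquad a_e^{(l)}=a(g_e^{(l)}),\qquad L_e^{(l)}=L(g_e^{(l)}).$$
Let $\bar c=\max_e|c_e|<1$, and define
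$$H_e(\mathbf a)=\frac{c_e^2\sum_{f\prec e}a_f}{1+s_e^2\sum_{f\prec e}a_f}.$$
By (7), $H$ is the map $F$ in the coordinates $a_{j\to i}=(q_{j\to i}-q^*_{j\to i})/\nu_i$. Hence $H^l(\mathbf a)\to\mathbf 0$ for all $\mathbf a\ge\mathbf 0$. Since $H(\mathbf a)\le\bar c\,|\mathbf C|\mathbf a$, the convergence is geometric if $\rho(|\mathbf A|)\le1$.

Under synchronous scheduling, Lemma 9 shows that $\mathbf a^{(1)}$ is finite and that $\mathbf a^{(l+1)}\le H(\mathbf a^{(l)})$. As $H$ is monotone, there are positive numbers $\varepsilon_l$ with
$$\sum_ea_e^{(l)}\le\varepsilon_l\to0,\qquad\text{geometrically if }\rho(|\mathbf A|)\le1.\tag{13}$$
For large $l$, (12) then gives
$$L_e^{(l+1)}\le|c_e|\sum_{f\prec e}L_f^{(l)}+9\varepsilon_l^{1/4}\Big(1+\sum_{f\prec e}L^{(l)}_f\Big).\tag{14}$$

Under any schedule, dominated convergence gives the following criterion.

**(D)** *If all $L_e^{(l)}$ are eventually bounded and all $g_e^{(l)}\to0$ pointwise, then BP converges strongly.* By (10), this applies in particular when $\mathbf a^{(l)}\to\mathbf 0$ and $\mathbf L^{(l)}\to\mathbf 0$.

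### B.3. The Core of the Graph

Suppose that $\rho(|\mathbf C|)\ge1$. The graph is not a tree, since otherwise $|\mathbf C|$ would be nilpotent. Deleting leaves repeatedly leaves a connected *core* of minimum degree at least two, to which trees are attached. Let $\mathcal K$ be the set of directed edges of the core. Every other directed edge points *inward* or *outward*.

Inward edges have only inward predecessors, so their synchronous messages satisfy $g_e^{(l)}=0$ for $l\ge n$. Edges of $\mathcal K$ have only core or inward predecessors. All cycles of the relation $\prec$ lie in $\mathcal K$. Thus $\mathbf C$ and its restriction $\mathbf C_{\mathcal K}$ have the same nonzero eigenvalues, and likewise for $|\mathbf C|$.

The core is not a single cycle, since that would give $\rho(|\mathbf C|)\le\bar c$. The non-backtracking matrix of a connected graph of minimum degree at least two, other than a cycle, is irreducible (see Glover and Kempton, 2021). Hence $|\mathbf C_{\mathcal K}|$ is irreducible. Its Perron vector extends to a vector $\mathbf w$ with
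$$|\mathbf C|\mathbf w=\rho(|\mathbf C|)\,\mathbf w,\tag{15}$$
which is positive on core and outward edges and zero on inward edges. Every node has an incoming edge with $w_e>0$.

## Appendix C. Proof of Theorem 3

We use Theorems 4 and 6 and Lemma 7, whose proofs do not depend on this appendix. Clearly 2 implies 1.

### C.1. Necessary Condition: 1 Implies 3

Start from Gaussian reduced messages of precision one. Since the updates are finite, all $P_e(\mathbf q^{(l)})$ are positive. The precisions $\mathbf q^{(l)}$ decrease and are negative for $l\ge1$. Weak convergence of the beliefs forces each $J_{ii}+\sum_kq^{(l)}_{k\to i}$ to have a positive limit. So $\mathbf q^{(l)}$ has a finite limit $\mathbf q$, and
$$P_{j\to i}(\mathbf q)\ge J_{jj}+\sum_kq_{k\to j}>0.$$
This limit is a fixed point in $\mathcal Q$, so $\mathcal Q\ne\emptyset$.

Theorem 4(a) now gives $\rho(|\mathbf A|)\le1$. It remains to exclude $\rho(\mathbf A)=\rho(|\mathbf A|)=1$.

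Keep the same initial precisions and write $\varphi_e^{(l)}(z)\propto\exp\{-\frac12a_e^{(l)}z^2+t_e^{(l)}z\}$. The vector $\mathbf t^{(0)}$ can be chosen freely. By (9) and (13),
$$t_e^{(l+1)}=\lambda_e^{(l)}\sum_{f\prec e}t_f^{(l)},\qquad0<|\lambda_e^{(l)}|\le|c_e|,\qquad\sum_l|\lambda_e^{(l)}-c_e|<\infty .$$
Take $t^{(0)}_e=0$ outside $\mathcal K$. The recursion then closes on $\mathcal K$ and does not increase the norm $\max_{e\in\mathcal K}|t_e|/w_e$. Each step is invertible on $\mathcal K$. Indeed, at a node of core degree $d\ge2$, it maps incoming to outgoing values by the invertible $d\times d$ matrix $\mathbf 1\mathbf 1^T-\mathbf I$, followed by nonzero scalings.

Let $\boldsymbol\ell$ be a left eigenvector of $\mathbf C_{\mathcal K}$ whose eigenvalue has modulus one. Fix a real vector $\mathbf u$ with $\boldsymbol\ell^T\mathbf u\ne0$. For any $N$, we can arrange that $\mathbf t^{(N)}_{\mathcal K}=\mathbf u$. Then, for $l\ge N$,
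$$|\boldsymbol\ell^T\mathbf t_{\mathcal K}^{(l)}|\ge|\boldsymbol\ell^T\mathbf u|-K\sum_{k\ge N}\max_e|\lambda_e^{(k)}-c_e|,$$
with $K$ independent of $N$. Taking $N$ large gives an initialization for which $\mathbf t^{(l)}\not\to\mathbf 0$.

On the other hand, convergence of the beliefs implies that the sums $y_i^{(l)}=\sum_kt^{(l)}_{k\to i}$ converge. The identity
$$t^{(l+1)}_{j\to i}=\lambda^{(l)}_{j\to i}\big(y_j^{(l)}-t^{(l)}_{i\to j}\big)$$
is then a recursion for $\mathbf t^{(l)}$ with contraction factor $\bar c$ and convergent coefficients. So $\mathbf t^{(l)}$ converges, and its limit satisfies $\mathbf t=\mathbf C\mathbf t$. By Lemma 7 the limit is zero, a contradiction.

### C.2. Sufficient Condition: 3 Implies Strong Convergence

If $\rho(|\mathbf A|)<1$, Theorem 6 applies. Assume therefore that $\rho(\mathbf A)<\rho(|\mathbf A|)=1$, and fix a tempered initialization.

*Step 1: the numbers $L_e^{(l)}$ are bounded.* Let $\Lambda_l=\max_{e\in\mathcal K}L_e^{(l)}/w_e$. By (14) and (15), for large $l$,
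$$1+\Lambda_{l+1}\le(1+K\varepsilon_l^{1/4})(1+\Lambda_l).$$
The sequence $\varepsilon_l^{1/4}$ is summable by (13), so $\Lambda_l$ is bounded. Finitely many applications of (14) give bounds on the outward edges. Choose $l_0\ge n$, $\bar L$ and $\theta<1$ such that, for $l\ge l_0$,
$$\sum_eL_e^{(l)}\le\bar L,\qquad\varepsilon_l\le\tfrac1{16},\qquad\bar c+4\sqrt{\varepsilon_l}\le\theta .$$

*Step 2: a martingale.* By (15), $\Pi(e,f)=|C_{ef}|\,w_f/w_e$ is an irreducible stochastic matrix on $\mathcal K$. Let $\varpi$ be its stationary distribution, and let $\varpi_{\min}>0$ be its least entry. Write $\pi^{(l)}_{e,z}$ for the density $\pi_z$ in the update that produces $g_e^{(l+1)}$.

Fix $N>l_0$. We define a random process indexed downward from $N$ to $l_0$. Start with $E_N\sim\varpi$, $X_N=0$ and $\sigma_N=1$. Given the process down to index $l+1$, with $(E_{l+1},X_{l+1})=(e,z)$, draw independently
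$$E_l\sim\Pi(e,\cdot),\qquad X_l\sim\pi^{(l)}_{e,z},$$
and set $\sigma_l=\sigma_{l+1}\operatorname{sign}(c_e)$. Define
$$M_l=\sigma_l\,\frac{(g^{(l)}_{E_l})'(X_l)}{w_{E_l}} .$$
The functions $g_f^{(l)}$ vanish on inward edges. So by (11), the conditional expectation of $M_l$ is
$$\frac{\sigma_{l+1}c_e}{w_e}\sum_{f\prec e}\int(g_f^{(l)})'\,\pi^{(l)}_{e,z}=\frac{\sigma_{l+1}}{w_e}(g_e^{(l+1)})'(z)=M_{l+1}.$$
Thus $M_N,M_{N-1},\dots,M_{l_0}$ is a martingale.

The second part of (11) gives $\|X_l\|_2\le\theta\|X_{l+1}\|_2+4\bar L+2$. Hence $\mathbb EX_l^2$ is bounded uniformly in $l$ and $N$. By (10), so is $\mathbb EM_l^2$. Orthogonality of martingale increments yields
$$\sum_{l=l_0}^{N-1}\mathbb E(M_l-M_{l+1})^2\le K_1,\tag{16}$$
where $K_1$ does not depend on $N$.

*Step 3: the functions $g_f^{(l)}$ become linear.* Each $E_l$ has law $\varpi$. By Chebyshev's inequality, there is $K_2$, independent of $l$ and $N$, such that
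$$\mathbb P\big(E_{l+1}=e,\ |X_{l+1}|\le K_2\big)\ge\varpi_{\min}/2\qquad\text{for all }e\in\mathcal K .$$
By the two-sided bound in (10), there are a fixed Gaussian density $\omega$ and a constant $\kappa_1$ such that $\pi^{(l)}_{e,z}\ge\kappa_1\omega$ for all $e\in\mathcal K$, $l\ge l_0$ and $|z|\le K_2$.

Given $f\in\mathcal K$, choose $e\in\mathcal K$ with $f\prec e$. Condition on the process down to index $l+1$ and on $E_l=f$. Then $M_l-M_{l+1}$ equals $\pm(g_f^{(l)})'(X_l)/w_f$ minus a constant. Therefore
$$\mathbb E(M_l-M_{l+1})^2\ge\frac{\varpi_{\min}\,\Pi(e,f)\,\kappa_1}{2w_f^2}\ \operatorname{Var}_\omega\big((g_f^{(l)})'\big).$$
The right side does not depend on $N$. By (16), these variances are summable in $l$, so they tend to zero.

Put $u_f^{(l)}=\int(g_f^{(l)})'\omega$, which is bounded by (10). Integrating from $0$ to $y$ and using the Cauchy–Schwarz inequality gives
$$g_f^{(l)}(y)-u_f^{(l)}y\to0\qquad\text{for every }y\in\mathbb R\text{ and }f\in\mathcal K.\tag{17}$$

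*Step 4: the slopes vanish.* Consider any subsequence along which $\mathbf u^{(l)}\to\mathbf u$. By (5), (17) and dominated convergence, $g_e^{(l+1)}(z)\to(\mathbf C_{\mathcal K}\mathbf u)_e\,z$ along it, for each $e\in\mathcal K$. Comparing with (17) at index $l+1$ shows that $\mathbf u^{(l+1)}\to\mathbf C_{\mathcal K}\mathbf u$ along this subsequence. Since $\mathbf u^{(l)}$ is bounded, it follows that
$$\mathbf u^{(l+1)}-\mathbf C_{\mathcal K}\mathbf u^{(l)}\to\mathbf 0 .$$
As $\rho(\mathbf C_{\mathcal K})<1$, we obtain $\mathbf u^{(l)}\to\mathbf 0$.

So $g_e^{(l)}\to0$ pointwise on the core. Dominated convergence in (5) carries this to the outward edges, one at a time. Criterion (D) completes the proof. ∎

## Appendix D. Proof of Theorem 4

By (4), the initialization (6) is
$$\varphi^{(0)}_e(z)\propto e^{-\hat a^{(0)}_ez^2/2}\cosh\Big(\frac{\Delta z}{V\sqrt{\nu_i}}\Big),\qquad\hat a_e^{(0)}=\frac{1/V-q_e^*}{\nu_i},\qquad e=(j\to i).$$
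The update (5) preserves evenness, which proves the symmetry of the beliefs. Put
$$\hat{\mathbf a}^{(l)}=H^l(\hat{\mathbf a}^{(0)}),\qquad\hat\varepsilon_l=\sum_e\hat a_e^{(l)},\qquad\varrho=\rho(|\mathbf A|)\ge1.$$
The sequence $\hat\varepsilon_l$ tends to zero and does not depend on $\Delta$.

*Step 1: an order preserved by BP.* For positive even functions, write $\Phi\trianglerighteq\Psi$ if $\Phi/\Psi$ is nondecreasing on $[0,\infty)$. This is the likelihood ratio order for $|z|$. It is clearly preserved by products.

It is also preserved by $T$. For even $\Phi$ and $z\ge0$,
$$(\log T\Phi)'(z)=-\frac{c^2z}{s^2}+\mathbb E\Big[\frac{|c|U}{s^2}\tanh\frac{|c|Uz}{s^2}\Big],$$
where $U$ has density proportional to $\Phi(u)e^{-u^2/(2s^2)}\cosh(cuz/s^2)$ on $[0,\infty)$. The bracket is nondecreasing in $U$. Reweighting the density by a nondecreasing function cannot decrease its expectation.

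*Step 2: one update.* Suppose that
$$\varphi^{(l)}_f\trianglerighteq e^{-\hat a^{(l)}_fz^2/2}\cosh(t_fz)\qquad\text{for all }f\prec e,$$
with $t_f\ge0$. Let $t=\sum_{f\prec e}t_f$. Expand the product of hyperbolic cosines over sign patterns $\sigma$ on $\{f\prec e:t_f>0\}$, and put $t_\sigma=\sum_f\sigma_ft_f$. Step 1 and (9) give
$$\varphi_e^{(l+1)}\trianglerighteq e^{-\hat a_e^{(l+1)}z^2/2}\sum_\sigma p_\sigma\cosh(\lambda t_\sigma z),\qquad p_\sigma\propto e^{vt_\sigma^2/2},\quad\sum_\sigma p_\sigma=1.$$
Here $|\lambda|\ge|c_e|/(1+\hat\varepsilon_l)$ and $v\ge s_e^2/(1+\hat\varepsilon_l)$.

Suppose that $t>0$, and let $t_{\min}$ be the least positive $t_f$. Every non-constant pattern has $t^2-t_\sigma^2\ge4t_{\min}^2$. So the two constant patterns have total weight
$$p\ge\big(1+2^ne^{-2vt_{\min}^2}\big)^{-1}.$$
For $z\ge0$, all terms of the sum have nonnegative derivatives, and the sum is at most $\cosh(\lambda tz)$. Its logarithmic derivative is therefore at least $p|\lambda|t\tanh(|\lambda|tz)$. This is at least $t'\tanh(t'z)$ whenever $0\le t'\le p|\lambda|t$. Hence
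$$\varphi_e^{(l+1)}\trianglerighteq e^{-\hat a_e^{(l+1)}z^2/2}\cosh(t'z)\qquad\text{for }0\le t'\le p|\lambda|t.\tag{18}$$
When $t=0$, the same conclusion holds with $t'=0$.

*Step 3: iteration.* Take $\mathbf w$ from (15). By (18) and induction,
$$\varphi_e^{(l)}\trianglerighteq e^{-\hat a_e^{(l)}z^2/2}\cosh(\tau_lw_ez)\qquad\text{for all }e\text{ and }l,$$
where
$$\tau_0=\kappa_1\Delta,\qquad\tau_{l+1}=\frac{\varrho\,\tau_l}{(1+\hat\varepsilon_l)\big(1+2^ne^{-\kappa_2\tau_l^2}\big)},\tag{19}$$
and $\kappa_1,\kappa_2$ do not depend on $\Delta$.

At node $i$, choose an incoming edge $e$ with $w_e>0$. The standardized belief dominates, in the order $\trianglerighteq$, the function $e^{-d_lz^2/2}\cosh(\tau_lw_ez)$ for some $d_l\in[1,1+\hat\varepsilon_l]$. This function is proportional to the equal mixture of two Gaussians with means $\pm\tau_lw_e/d_l$ and variance $1/d_l$. Thus $|z|$ is stochastically at least as large under the belief as under that mixture. In particular,
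$$\operatorname{Var}b_i^{(l)}\ge\kappa_3\tau_l^2,\tag{20}$$
with $\kappa_3$ independent of $\Delta$.

*Part (a).* Choose $l_0$ and $\bar\tau$ such that (19) gives $\tau_{l+1}/\tau_l\ge(1+\varrho)/2$ whenever $l\ge l_0$ and $\tau_l\ge\bar\tau$. All the ratios $\tau_{l+1}/\tau_l$ have a positive lower bound independent of $\Delta$. So $\tau_{l_0}\ge\bar\tau$ when $\Delta$ is large.

Then $\tau_l\to\infty$ and $\tau_{l+1}/\tau_l\to\varrho$. The stochastic comparison shows that bounded intervals lose all their mass, and (20) gives the lower bound on the growth rate.

For the upper bound, (14) implies $\limsup_l\|\mathbf L^{(l)}\|^{1/l}\le\varrho$. For large $l$, (11) with $c=0$ bounds the second moment of the standardized belief by $(4\sum_eL_e^{(l)}+2)^2$. The limit is therefore $\varrho^2$.

*Part (b).* Now $\varrho=1$, so $\hat\varepsilon_l$ decays geometrically and $K=\prod_l(1+\hat\varepsilon_l)$ is finite. Put $\underline\tau=\tau_0/(3K)$. If $\tau_k\ge\underline\tau$ for all $k<l$, then (19) gives
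$$\tau_l\ge\frac{\tau_0}{K}\exp\big\{-l\,2^ne^{-\kappa_2\underline\tau^2}\big\}.$$
By induction, $\tau_l\ge\underline\tau$ for all $l\le2^{-n}e^{\kappa_2\underline\tau^2}$. Now apply (20). ∎

## Appendix E. Proof of Theorem 5

We use the following inequality of Brascamp and Lieb (1976). If $d>0$ and $\chi$ is log-concave, a probability density proportional to $e^{-dx^2/2}\chi(x)$ has variance at most $1/d$.

Consider the first update of $e=(j\to i)$. As a function of $x_j$, the integrand in (2) is proportional to such a density, with $d=J_{jj}$, times a function with values in $[1,B]$, where
$$B=\prod_{k\in\mathcal B_j\setminus i}(1+R_{jk}^2).$$
Reweighting by this function multiplies the variance by at most $B$. So the normalized integrand has variance at most $B/J_{jj}$.

Since $P_{k\to j}\le J_{kk}$,
$$P_e=J_{jj}-\sum_{k\in\mathcal B_j\setminus i}\frac{J_{jk}^2}{P_{k\to j}}\le J_{jj}\Big(1-\sum_{k\in\mathcal B_j\setminus i}R_{jk}^2\Big)\le\frac{J_{jj}}B .$$
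In standardized coordinates, the variance is therefore at most $\nu_j/P_e=s_e^2$. By (8), $g_e^{(1)}$ is concave. The Brascamp–Lieb inequality with $d=s_e^{-2}$, together with (8), shows that all later $g_e^{(l)}$ are concave as well.

Put $u_e^{(l)}=(g_e^{(l)})'(0)$. Concavity and (13) give
$$L_e^{(l)}=|u_e^{(l)}|,\qquad\big|(g_e^{(l)})'(y)-u_e^{(l)}\big|\le\varepsilon_l|y| .$$
Applying (11) at $z=0$, we obtain for large $l$
$$\|\mathbf u^{(l+1)}-\mathbf C\mathbf u^{(l)}\|\le K\varepsilon_l\big(1+\|\mathbf u^{(l)}\|\big).$$
Since $\rho(\mathbf C)<1$, the norm can be chosen so that $\|\mathbf C\|<1$. It follows that $\mathbf u^{(l)}\to\mathbf 0$. Hence $\mathbf L^{(l)}\to\mathbf 0$, and (D) applies. ∎

## Appendix F. Proof of Theorem 6

Choose $\mathbf w>\mathbf 0$ and $\theta_0<\theta<1$ with $|\mathbf C|\mathbf w\le\theta_0\mathbf w$.

We use the standard weighted maximum argument. Suppose that nonnegative numbers $y_e^{(l)}$ are attached to the messages and are finite from some iteration on. Suppose also that every sufficiently late update satisfies
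$$\frac{y_e^{(l)}}{w_e}\le\theta\max_{f\prec e}\frac{y_f}{w_f}+\delta_l,\qquad\delta_l\to0,\tag{21}$$
where $y_f$ belongs to the input that was read and an empty maximum is zero. Since the reading times tend to infinity, induction shows that these numbers are eventually bounded. Since every message is updated infinitely often, $\Lambda=\limsup_l\max_ey_e^{(l)}/w_e$ satisfies $\Lambda\le\theta\Lambda$. Thus $\Lambda=0$.

After its first update, a message has finite $a_e$ and $L_e$. By Lemma 9, late updates satisfy $a_e\le|c_e|\sum_{f\prec e}a_f$. This implies (21), so $\mathbf a^{(l)}\to\mathbf 0$.

Lemma 10 now applies to all late updates, with $\varepsilon\to0$. By (12) and $\theta_0<\theta$, the numbers $L_e^{(l)}$ also satisfy (21). Hence $\mathbf L^{(l)}\to\mathbf 0$, and (D) applies. ∎

## Appendix G. Proof of Lemma 7

*Step 1.* Suppose that $\rho(|\mathbf R|)\le1$. Rescaling the Perron vector of $|\mathbf R|$ gives $\mathbf d>\mathbf 0$ with
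$$\delta_i:=J_{ii}d_i-\sum_{k\in\mathcal B_i}|J_{ik}|d_k=(1-\rho(|\mathbf R|))J_{ii}d_i\ge0 .$$
Set $q_{j\to i}=-|J_{ij}|d_j/d_i$. Then $P_{j\to i}(\mathbf q)\ge|J_{ij}|d_i/d_j$, so $\mathbf q$ is a subsolution. Also $J_{ii}+\sum_kq_{k\to i}=\delta_i/d_i$, so $\mathbf q\in\mathcal Q$ if $\rho(|\mathbf R|)<1$.

Now assume that $\mathcal Q\ne\emptyset$. By Appendix A, $u_{j\to i}=(q^*_{j\to i}-q_{j\to i})d_i$ is nonnegative. Substitution gives
$$(|\mathbf A|\mathbf u)_{j\to i}=u_{j\to i}-\frac{|J_{ij}|\delta_j}{P_{j\to i}},\qquad\sum_ku_{k\to i}=\nu_id_i-\delta_i .$$
If $\rho(|\mathbf R|)<1$, then $|\mathbf A|\mathbf u<\mathbf u$, so $\rho(|\mathbf A|)<1$.

If $\rho(|\mathbf R|)=1$, then $\mathbf u$ is a nonzero nonnegative eigenvector with eigenvalue one, so Section B.3 applies. The vector $\mathbf u$ vanishes on inward edges and cannot vanish on the whole core. Irreducibility on the core gives $\rho(|\mathbf A|)=1$.

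*Step 2.* For symmetric edge weights $\eta_{ij}\in(-1,1)$, let $\mathbf C[\eta]$ be the matrix $\mathbf C$ with $\eta$ in place of $c$. Define a symmetric $n\times n$ matrix by
$$M[\eta]_{ii}=1+\sum_{j\in\mathcal B_i}\frac{\eta_{ij}^2}{1-\eta_{ij}^2},\qquad M[\eta]_{ij}=-\frac{\eta_{ij}}{1-\eta_{ij}^2}\quad(j\in\mathcal B_i),$$
with all other entries zero.

With $y_i=\sum_kt_{k\to i}$, the equation $\mathbf t=\mathbf C[\eta]\mathbf t$ reads $t_{j\to i}=\eta_{ij}(y_j-t_{i\to j})$. Solving this on each pair of opposite edges gives the equivalent form
$$t_{j\to i}=\frac{\eta_{ij}y_j-\eta_{ij}^2y_i}{1-\eta_{ij}^2}.$$
These values sum to $y_i$ at each node exactly when $\mathbf M[\eta]\mathbf y=\mathbf 0$. Hence $\mathbf I-\mathbf C[\eta]$ is singular if and only if $\mathbf M[\eta]$ is.

Assume that $\mathcal Q\neq\emptyset$. By (7), $M[c]_{ij}=J_{ij}/\sqrt{\nu_i\nu_j}$ for all $i,j$. This matrix is positive definite, so $\mathbf I-\mathbf C$ is invertible. In the same way, $\mathbf M[|c|]$ is congruent to $\mathbf I-|\mathbf R|$.

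If $\rho(|\mathbf A|)\le1$, then $\mathbf M[x|c|]$ is nonsingular for $0\le x<1$ and equals $\mathbf I$ at $x=0$. By continuity, $\mathbf M[|c|]\succeq\mathbf 0$, which means that $\rho(|\mathbf R|)\le1$. Together with Step 1, this proves the lemma. ∎
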